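# Limitations of shallow ReLU nets in general reproducing kernel Hilbert spaces: the exact price of freezing the hidden layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L^2$ approximation by shallow ReLU nets on $\mathbf R^d$, $d\ge2$, for an arbitrary kernel of finite trace and an arbitrary input distribution with finite second moment. We prove that $n$ neurons adapted to the target never beat, by more than a constant factor, a linear method with $O(dn^2\log n)$ neurons chosen from the kernel and the distribution alone. This holds in the worst case over the unit ball of the reproducing kernel Hilbert space (RKHS), and at any fixed confidence level for the associated Gaussian random function.

The order $dn^2\log n$ is optimal. For every $d\ge2$ and every large $n$, we construct a kernel and a distribution for which $n$ adapted neurons have small relative error, while $c\,dn^2\log n$ fixed neurons do hardly better than the zero function. In contrast, for a particular multivariate Student distribution, $C_dn$ fixed neurons suffice for every kernel, up to a factor depending on $d$ in the error.

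**Keywords:** Shallow nets, reproducing kernel Hilbert space, Gaussian measure, nonlinear approximation, linearized networks

## 1. Introduction

A shallow net differs from a linear method because its hidden layer can depend on the target. On Barron's class this freedom saves a number of neurons that is exponential in the dimension [3]. On Sobolev balls of moderate smoothness it does not improve the exponent of the $L^2$ rate [20, 12]. One would like to know how far the second, negative phenomenon extends.

Lin [11], following [16], pursued two extensions: from Sobolev spaces to RKHSs, and from a few bad functions to most functions. His lower bound for freely chosen ridge directions is matched by directions fixed in advance. His analysis concerns Lebesgue measure on the ball. It also requires the kernel to be diagonal in a basis of orthogonal polynomials, with eigenvalues depending only on the degree.

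For a general kernel, eigenvalues cannot determine the error. The rank-one kernel $\varphi(x)\varphi(y)$ is trivial if $\varphi$ is a neuron, and can be arbitrarily hard otherwise. The comparison with a fixed hidden layer still makes sense, and leads to the following question.

*How many neurons, fixed in advance, are needed to match $n$ freely chosen neurons on an arbitrary RKHS?*

We show that for ReLU nets the answer, uniformly over kernels and input distributions, has exact order $dn^2\log n$. An exponential advantage of Barron's type therefore never occurs in $L^2$ on an RKHS ball or for a Gaussian target. A quadratic advantage does occur, already in the plane. We also exhibit a natural input distribution under which, in fixed dimension, no kernel gives more than a constant-factor advantage.

Section 2 states the results and Section 3 relates them to earlier work. Section 4 constructs the extremal input distribution. Section 5 contains the proofs of the theorems.

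## 2. Main results

Let $d\ge2$ and $\sigma(t)=\max\{t,0\}$. A *neuron* is a function $\sigma(w\cdot x+\theta)$ on $\mathbf R^d$, and

$$S_n:=\Big\{\sum_{j=1}^n c_j\sigma(w_j\cdot x+\theta_j):\ c_j,\theta_j\in\mathbf R,\ w_j\in\mathbf R^d\Big\}.$$

No bound is placed on the weights. A *frozen space of width $N$* is the linear span of at most $N$ neurons.

### 2.1. Reproducing kernel Hilbert spaces

Let $\rho$ be a Borel probability measure on $\mathbf R^d$, and let $K$ be a measurable positive semidefinite kernel with separable RKHS $\mathcal H_K$. We call $(\rho,K)$ *admissible* if

$$\int\big(|x|^2+K(x,x)\big)\,d\rho(x)<\infty .$$

Unless otherwise indicated, norms, inner products and distances are those of $L^2_\rho$.

The integral operator of $K$ has summable eigenvalues $\beta_1\ge\beta_2\ge\dots\ge0$ and orthonormal eigenfunctions $\varphi_k$. In the finite-rank case we pad the eigenvalues with zeros. Put

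$$Tv:=\sum_k\sqrt{\beta_k}\,v_k\varphi_k .$$

As a subset of $L^2_\rho$, the unit ball of $\mathcal H_K$ is $\{Tv:\|v\|_{\ell^2}\le1\}$. The Gaussian random function with covariance $K$ is $f_K:=T\gamma$, where the $\gamma_k$ are independent standard normal variables.

We compare the error of free nets,

$$E_n:=\sup_{\|f\|_K\le1}\operatorname{dist}(f,S_n),$$

with the worst-case and mean-square errors of frozen nets,

$$F_N:=\inf_Y\sup_{\|f\|_K\le1}\operatorname{dist}(f,Y),\qquad \overline F_N:=\inf_Y\big(\mathbf E\operatorname{dist}(f_K,Y)^2\big)^{1/2}.$$

Both infima run over frozen spaces of width $N$. Thus $Y$ may depend on $\rho$ and $K$, but not on the target.

### 2.2. Results and remarks

**Theorem 2.1.** *There is an absolute constant $C$ such that the following hold for every admissible pair and every $n\ge1$.*

*(a) If $N\ge Cdn^2\log(2n)$, then*

$$\tfrac16F_N\le E_n\le F_n. \tag{2.1}$$

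*(b) If $0<\delta<1$ and $N\ge Cn\big(dn\log(2n)+\log(1/\delta)\big)$, then with probability at least $1-\delta$,*

$$\operatorname{dist}(f_K,S_n)\ge\tfrac{\delta}{10}\,\overline F_N. \tag{2.2}$$

In the other direction, Markov's inequality gives $\operatorname{dist}(f_K,S_n)\le\delta^{-1/2}\overline F_n$ with probability at least $1-\delta$. Rank-one kernels show that a factor of order $\delta$ is necessary in (2.2).

By (2.1), a rate $E_n=O(n^{-\alpha})$ forces $F_N=O((N/\log N)^{-\alpha/2})$. Also, a family of RKHS balls can be approximated to accuracy $\varepsilon$ with $\mathrm{poly}(d,1/\varepsilon)$ free neurons if and only if it can be with $\mathrm{poly}(d,1/\varepsilon)$ frozen ones.

The next theorem shows that each of the factors $d$, $n^2$ and $\log n$ is needed.

**Theorem 2.2.** *For every $0<\varepsilon<1$ there are $c_\varepsilon,n_\varepsilon>0$ with the following property. For all $d\ge2$ and $n\ge n_\varepsilon$, there are a probability measure $\rho$ with bounded density on the unit ball and a $C^\infty$ kernel $K$ of finite rank $r\ge1$, with $\beta_1=\dots=\beta_r=1$, such that*

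$$E_n\le\varepsilon,\qquad F_N\ge1-\varepsilon,\qquad \overline F_N^{\,2}\ge(1-\varepsilon)r\qquad\text{for all }N\le c_\varepsilon dn^2\log n. \tag{2.3}$$

Here the zero function has worst-case error $1$ and mean squared error $r$. Let $N^*(n,d)$ be the least $N$ such that $F_N\le6E_n$ for all admissible pairs. Taking $\varepsilon=1/8$ gives

$$N^*(n,d)\asymp dn^2\log n\qquad(d\ge2,\ n\ge n_{1/8}),$$

with absolute constants.

The pair in Theorem 2.2 depends on $n$, and its density is very irregular. The next result shows that the choice of distribution matters. Let $\rho_*$ be the Student distribution with density proportional to $(1+|x|^2)^{-(d+3)/2}$. In homogeneous coordinates, $L^2_{\rho_*}$ becomes the $L^2$ space of the uniform measure on a hemisphere.

**Theorem 2.3.** *There are $c_d,C_d>0$, depending only on $d$, such that for every admissible pair $(\rho_*,K)$, all $n\ge1$ and all $N\ge C_dn$,*

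$$c_dF_N\le E_n\le F_n. \tag{2.4}$$

*Moreover, for $0<\delta<1$, with probability at least $1-\delta$,*

$$\operatorname{dist}(f_K,S_n)\ge c_d\,\delta\,\overline F_N. \tag{2.5}$$

No smoothness or symmetry of $K$ is assumed. We do not know whether Theorem 2.3 holds for Lebesgue measure on the ball. All three theorems concern best approximation and make no claim about training algorithms.

## 3. Comparisons and related work

Maiorov [15] found the order of ridge approximation on Sobolev classes, and [16, 11] gave probabilistic versions. These papers allow arbitrary ridge profiles, a larger model than $S_n$, and [11] also allows other diagonal Hilbert norms. They rely on the harmonic analysis of the ball. We fix the activation and the $L^2$ norm, and remove the structural assumptions on the kernel and the distribution.

The closest results on frozen ReLU nets concern particular kernels. Petrushev [20] and Liu, Mao and Xu [12] attain the rate $n^{-s/d}$ with fixed neurons on Sobolev balls of order $s\le(d+3)/2$. Free neurons can improve this by at most a logarithmic factor [18]. The effect of the geometry of the fixed parameters is analyzed in [13]. Bach [2] bounds the number of random features needed for a kernel generated by those same features. Separations between free and fixed features for other target classes appear in [3, 10, 24, 5]. To our knowledge, neither a comparison valid for all kernels nor a quadratic separation in $L^2$ on a Hilbert ball was known.

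Several ingredients come from earlier work.

- Lower bounds through pseudo-dimension go back to Maiorov and Ratsaby [17].
- The greedy step for (2.1) is of the kind used for reduced bases [7].
- That a weight can carry about $\log n$ bits is familiar from [14, 21]. Lemma 4.1 proves a Hilbert space form of this fact, and ends with Milman's argument for Dvoretzky's theorem [19].
- The rigidity in Lemma 4.2 is related to the failure of localized approximation by shallow nets [8].
- The proof of Theorem 2.3 uses the spherical description of ReLU nets in [1] and a Whitney decomposition. Locally adapted centers for kernel approximation were studied in [9].

## 4. Construction of the input distribution

A *slab* is a set $\{x:|a(x)|<1\}$ with $a$ affine and nonconstant. Its two boundary hyperplanes are its *faces*. The indicator of a slab is a bounded pointwise limit of elements of $S_4$.

We first find a space of dimension about $dp\log p$ whose vectors are each approximated by two groups of $p$ slabs. We then design a measure under which the slabs of a group can only be used together. A frozen space must consequently pay about $p$ neurons for each dimension it captures.

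### 4.1. A space approximated by slabs

For a finite set $O\subset\mathbf R^d$, let $\mathcal Z\subset\mathbf R^O$ be the finite set of all vectors $\big(\sum_{i=1}^p\mathbf 1_{s_i}(o)\big)_{o\in O}$, where $s_1,\dots,s_p$ are slabs. Put

$$\mathcal C:=\{\alpha(z-z'):\ \alpha\in\mathbf R,\ z,z'\in\mathcal Z\}.$$

**Lemma 4.1.** *For $0<\varepsilon<1$ there are $c'_\varepsilon,p_\varepsilon>0$ such that, for $d\ge2$ and $p\ge p_\varepsilon$, one can find $O$ and a subspace $V\subset\mathbf R^O$ with*

$$\dim V\ge c'_\varepsilon dp\log p,\qquad \operatorname{dist}(v,\mathcal C)\le\varepsilon|v|\quad(v\in V),$$

*the distance being Euclidean.*

**Proof.** Put $\zeta=\varepsilon/5$. Choose $A\ge1$ so that $\phi(t):=\max\{-1,\min\{1,t/A\}\}$ satisfies $\mathbf E(\gamma_1-A\phi(\gamma_1))^2\le\zeta^2$. Set

$$B=A^2/\zeta^2,\qquad h=\lfloor\zeta^4p/(4B)\rfloor,\qquad k=\lfloor\tfrac13\log_2h\rfloor,\qquad J=\lfloor\sqrt h\rfloor .$$

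For large $p$ we have $k\ge1$, $kJ\le h$ and $2^kB\le J$.

*The plane.* Let $O_0=\{1,\dots,k\}\times\{1,\dots,h\}$. Consider the lines $y=tx+b$ with $t\in\{1,\dots,J\}$ and $b\in\mathbf Z$ that meet $O_0$. There are at most $J(h+kJ)\le2hJ$ of them. Each contains at most $k$ points of $O_0$, and each point lies on exactly $J$ of them.

Given a standard Gaussian vector $\gamma\in\mathbf R^{O_0}$, select each line $\ell$ independently with probability

$$\frac BJ\prod_{o\in\ell\cap O_0}\big(1+\phi(\gamma_o)\big)\le1 .$$

Let $z_o$ count the selected lines through $o$. The lines through $o$ are otherwise disjoint, and $\mathbf E\phi(\gamma_1)=0$. Hence, conditionally on $\gamma_o$, the variable $z_o$ is binomial with mean $B(1+\phi(\gamma_o))$ and variance at most $2B$. Define $z'$ in the same way from $-\gamma$. With $\alpha=A/(2B)$,

$$\big(\mathbf E|\gamma_o-\alpha(z_o-z'_o)|^2\big)^{1/2}\le\zeta+2\alpha\sqrt{2B}=(1+\sqrt2)\zeta .$$

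The expected total number of selected lines is at most $4hB\le\zeta^4p$. If the total exceeds $p$, discard all lines. This event has probability at most $\zeta^4$. By Cauchy–Schwarz, discarding adds at most $\sqrt3\,\zeta^2kh$ to the expected squared error. Thus, with at most $p$ lines in each selection,

$$\mathbf E|\gamma-\alpha(z-z')|^2\le8\zeta^2kh .$$

*Higher dimension.* Let $q=\lfloor(d+1)/3\rfloor\ge d/4$. Split $3q$ affinely independent points of $\mathbf R^d$ into triples, and put an affine copy of $O_0$ in the plane of each triple. Let $O$ be the union of these copies.

Arbitrary affine functions on the $q$ planes extend to one affine function on $\mathbf R^d$. A single slab can therefore pick out, from every copy, the points of a prescribed line, or no points. Applying the planar construction to each copy gives, for a standard Gaussian $\gamma\in\mathbf R^O$,

$$\mathbf E\operatorname{dist}(\gamma,\mathcal C)^2\le8\zeta^2|O|,\qquad |O|=qkh\ge c(\varepsilon)\,dp\log p .$$

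*The subspace.* The function $\operatorname{dist}(\cdot,\mathcal C)$ is homogeneous and $1$-Lipschitz, with mean at most $3\zeta$ on the unit sphere. By concentration, it exceeds $4\zeta$ on a set of measure at most $2e^{-c\zeta^2|O|}$.

Take a $\zeta$-net of at most $(3/\zeta)^r$ points in the unit sphere of an $r$-dimensional subspace, and rotate it at random. If $r$ is a sufficiently small multiple of $|O|$, depending on $\zeta$, some rotation avoids the exceptional set. On the unit sphere of the rotated subspace, the distance to $\mathcal C$ is at most $5\zeta$. ∎

### 4.2. Tying the slabs together

Fix $O$ and $V$ from Lemma 4.1. For each $z\in\mathcal Z$, choose $p$ slabs representing $z$, called the *ribs* of $z$. After slightly narrowing and perturbing them, we may assume that no face meets $O$ and that no two ribs in the whole collection are parallel. Fix a two-dimensional plane $\Pi$ that they cut in pairwise nonparallel strips.

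For each $z$ in turn, add one more slab $s_z$, the *spine* of $z$. Give its strip in $\Pi$ a new direction. Place it so far away that its closure misses $O$ and all pairwise intersections of earlier closed strips in $\Pi$. This is possible because those sets are bounded. Considering the most recently added spine shows that

$$\text{no point of }\Pi\text{ lies in three closed slabs, one of which is a spine.} \tag{4.1}$$

Define

$$g_z:=\sum_{s\text{ a rib of }z}\mathbf 1_s-\mathbf 1_{s_z}.$$

Choose closed balls $Q_o$ centered at the points $o\in O$, so small that the doubled balls $2Q_o$ are disjoint and meet no face. Let $\Omega_0$ be the complement of all closed slabs and all $2Q_o$. For a rib $s$ of $z$, let $\Omega_s$ be $s\cap s_z$ with all other closed slabs removed. By (4.1), $\Omega_s$ contains the nonempty parallelogram $s\cap s_z\cap\Pi$.

The open set $\Omega:=\Omega_0\cup\bigcup_s\Omega_s$ misses every $2Q_o$, and

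$$g_z=0\ \text{ on }\Omega,\qquad g_z=z_o\ \text{ on }Q_o. \tag{4.2}$$

Let $\Lambda$ be any finite set of hyperplanes containing all faces. Fix an open side $\lambda^+$ of each $\lambda\in\Lambda$, and put $U=\mathbf R^d\setminus\bigcup\Lambda$. Let $\mathcal P_\Lambda$ be the finite-dimensional space of functions on $U$ of the form

$$G=a_0+\sum_{\lambda\in\Lambda}a_\lambda\mathbf 1_{\lambda^+},\qquad a_0,a_\lambda\text{ affine}.$$

The coefficient $a_\lambda=a_\lambda(G)$ is determined by $G$. It is the difference of the two affine pieces at any point of $\lambda$ that lies on no other member of $\Lambda$.

**Lemma 4.2.** *If $G\in\mathcal P_\Lambda$ vanishes on $\Omega\cap U$, then $G=\sum_zb_zg_z$ with affine functions $b_z$. In particular, $a_\lambda(G)=\pm b_z$ for each of the $2p+2$ faces belonging to $z$.*

**Proof.** First, every hyperplane $\lambda$ that is not a face meets $\Omega$. If $\lambda$ lies in no closed slab, then each closed slab meets it in the empty set or in a set of bounded width in some direction of $\lambda$. Since $d\ge2$, finitely many such sets and balls cannot cover $\lambda$, so $\lambda$ meets $\Omega_0$. Otherwise $\lambda$ lies inside an open rib or spine. The line $\lambda\cap\Pi$ then crosses one of the parallelograms above, so it meets some $\Omega_s$.

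If $\lambda\in\Lambda$ meets the open set $\Omega$, then $G$ vanishes on both sides near a generic point of $\lambda\cap\Omega$, and $a_\lambda=0$. Hence only faces contribute to $G$.

Far out along its strip in $\Pi$, each slab $s$ can be crossed by a segment that meets no other closed slab and has both ends in $\Omega_0$. The affine pieces of $G$ at both ends vanish, so the jumps at the two faces of $s$ cancel. It follows that $G=b_0+\sum_sb_s\mathbf 1_s$, summed over all ribs and spines, with affine coefficients. Vanishing on $\Omega_0$ gives $b_0=0$. Vanishing on $\Omega_s$ gives $b_s=-b_{s_z}$ for every rib $s$ of $z$. ∎

For $j\ge1$, define the finite measure

$$d\mu_j:=\Big(\sum_{o\in O}\frac{\mathbf 1_{Q_o}}{\operatorname{vol}Q_o}+j\,\mathbf 1_{\Omega\cap\{|x|<j\}}\Big)dx. \tag{4.3}$$

Choose smooth functions $\chi_o$ equal to $1$ on $Q_o$ and supported in $2Q_o$. They are orthonormal in every $L^2(\mu_j)$. For $v\in\mathbf R^O$, write $f_v=\sum_ov_o\chi_o$.

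## 5. Proofs

Throughout, $P_Y$ is the orthogonal projection onto $Y$, and $T_m$ is the restriction of $T$ to the first $m$ coordinates. We write

$$M_Y:=T_m^*(I-P_Y)T_m,\qquad\text{so that}\qquad v\cdot M_Yv=\operatorname{dist}(T_mv,Y)^2 .$$

We use one elementary inequality twice. If $\xi$ is standard normal and $G$ is an event of positive probability, then

$$\mathbf E(\xi^2\mid G)\ge\operatorname{Var}(\xi\mid G)\ge\tfrac12\mathbf P(G)^2. \tag{5.1}$$

Indeed, the conditional density is at most $H=(\sqrt{2\pi}\,\mathbf P(G))^{-1}$, and a density bounded by $H$ has variance at least $1/(12H^2)$.

### 5.1. Proof of Theorem 2.1

The *pseudo-dimension* of a class is the largest $q$ for which there are points $x_1,\dots,x_q$ and levels $t_1,\dots,t_q$ such that its members realize all $2^q$ patterns $(\mathbf 1_{g(x_i)\ge t_i})_i$. For $S_n$ it is at most

$$D:=C_0\,dn\log(2n).$$

We recall the standard count; see [4]. Let $W=(d+1)n\le q$. On $q$ points the neurons have at most $(eq/(d+1))^W$ activation patterns. For a fixed activation pattern, the values of the net are linear in the $W$ coordinates of the vectors $c_j(w_j,\theta_j)$, which gives at most $(eq/W)^W$ output patterns. Hence $2^q\le(n(eq/W)^2)^W$, and the bound follows.

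**Lemma 5.1.** *There is an absolute constant $C_1$ such that, for $m\ge C_1D$ and $\tau^2:=m\beta_m+\sum_{k>m}\beta_k$,*

$$\mathbf P\{\operatorname{dist}(f_K,S_n)<\tau/8\}\le e^{-m/128},\qquad E_n\ge\tfrac14\sqrt{\beta_m}.$$

**Proof.** Assume $\beta_m>0$. In distribution, $f_K=h+h'$, where

$$h=\sum_k\min\{\beta_k,\beta_m\}^{1/2}\gamma_k\varphi_k$$

and $h'$ is an independent Gaussian function. Condition on $h'$, and let $\mathcal G$ be a countable dense subset of $S_n-h'$. Put $\kappa(x)=(\mathbf Eh(x)^2)^{1/2}$, so that $\|\kappa\|=\tau$.

For $g\in\mathcal G$, let $s_g=1$ where $g\ge0$ and $s_g=-1$ elsewhere. Pointwise, $|h|-hs_g\le2|h-g|$. Multiplying by $\kappa$ and integrating gives

$$2\tau\operatorname{dist}(h,\mathcal G)\ge\langle|h|,\kappa\rangle-\sup_{g\in\mathcal G}\langle h,\kappa s_g\rangle .$$

The first term has expectation $\sqrt{2/\pi}\,\tau^2$.

The increments of the Gaussian process in the second term have standard deviation at most $\sqrt{\beta_m}\,\tau\|s_g-s_{g'}\|_{L^2(\nu)}$, where $d\nu=\kappa^2d\rho/\tau^2$ is a probability measure. The class $\{s_g\}$ has VC dimension at most $D$, so its $L^2(\nu)$ covering number at radius $t\le2$ is at most $(C/t)^{CD}$. Dudley's entropy inequality now bounds the expected supremum by

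$$C\sqrt{D\beta_m}\,\tau\le C\sqrt{D/m}\,\tau^2 .$$

Both facts are in [23, Chapter 8]. For large $C_1$, we obtain $\mathbf E\operatorname{dist}(h,\mathcal G)\ge\tau/4$.

The distance is $\sqrt{\beta_m}$-Lipschitz in $\gamma$, and $\tau^2\ge m\beta_m$. Gaussian concentration gives the first assertion.

For the second, apply the same expectation bound to $h=\sqrt{\beta_m}\sum_{k\le m}\gamma_k\varphi_k$, with $h'=0$. Since $S_n$ is a cone,

$$\tfrac14\sqrt{m\beta_m}\le\mathbf E\operatorname{dist}(h,S_n)\le E_n\,\mathbf E\|h\|_K\le E_n\sqrt m .\qquad∎$$

**Proof of (a).** The upper bound is immediate. Let $\varepsilon>E_n$ and $m=\lceil C_1D\rceil$. By Lemma 5.1, $\sqrt{\beta_m}\le4\varepsilon$.

Approximate each $\sqrt{\beta_k}\varphi_k$, $k\le m$, within $\varepsilon$ by a net in $S_n$. Let $Y$ be the span of the neurons used. Then $\operatorname{tr}M_Y\le m\varepsilon^2$.

Suppose $M_Y$ has a unit eigenvector $v$ with eigenvalue greater than $2\varepsilon^2$. Adjoin to $Y$ the $n$ neurons of a net within $\varepsilon$ of $T_mv$. The decrease in $M_Y$ is positive semidefinite, and its quadratic form at $v$ exceeds $\varepsilon^2$. So the trace drops by more than $\varepsilon^2$.

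After at most $m$ such steps, we have a frozen space of width $2mn$ with $M_Y\preceq2\varepsilon^2I$. For $\|v\|_{\ell^2}\le1$,

$$\operatorname{dist}(Tv,Y)\le\sqrt2\,\varepsilon+\sqrt{\beta_m}\le6\varepsilon .$$

Letting $\varepsilon\downarrow E_n$ proves (2.1). ∎

**Proof of (b).** Put $m=\lceil C_1D+128\log(1/\delta)\rceil$. It suffices to show that

$$\mathbf P\{\operatorname{dist}(f_K,S_n)<\varepsilon\}>\delta\quad\Longrightarrow\quad\overline F_{8(m+1)n}\le10\varepsilon/\delta .$$

Under this hypothesis, Lemma 5.1 gives $\tau\le8\varepsilon$.

By Fubini's theorem, we can fix $(\gamma_k)_{k>m}$ so that the event still has probability greater than $\delta$ in the first $m$ coordinates. Let $\xi\in\mathbf R^m$ be the difference of two independent Gaussian vectors conditioned on this event. The fixed tail cancels, so $\operatorname{dist}(T_m\xi,S_{2n})<2\varepsilon$. By (5.1), $\mathbf E\xi\xi^{\mathsf T}\succeq\delta^2I$.

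We use the theorem of Batson, Spielman and Srivastava [6]. For any finite sum $\Gamma=\sum_iu_iu_i^{\mathsf T}$ with $u_i\in\mathbf R^k$, there are weights $t_i\ge0$, at most $4k$ of them nonzero, with $\Gamma\preceq\sum_it_iu_iu_i^{\mathsf T}\preceq9\Gamma$.

By Carathéodory's theorem, the second moment matrix of $(\xi,1)$ is a finite convex combination of values of $(\xi,1)(\xi,1)^{\mathsf T}$. We therefore obtain at most $4(m+1)$ values $\xi_i$ and weights $t_i\ge0$ with

$$\sum_it_i\xi_i\xi_i^{\mathsf T}\succeq\delta^2I,\qquad\sum_it_i\le9 .$$

Let $Y$ be the span of the neurons of nets in $S_{2n}$ within $2\varepsilon$ of the functions $T_m\xi_i$. It has width $8(m+1)n$, and

$$\delta^2\operatorname{tr}M_Y\le\sum_it_i\operatorname{dist}(T_m\xi_i,Y)^2\le36\varepsilon^2 .$$

Hence $\mathbf E\operatorname{dist}(f_K,Y)^2\le\operatorname{tr}M_Y+\tau^2\le100\varepsilon^2/\delta^2$. ∎

The activation entered only through $D$. For any activation whose neurons lie in $L^2_\rho$, Theorem 2.1 holds with $dn\log(2n)$ replaced by any bound $D\ge1$ on the pseudo-dimension.

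### 5.2. Proof of Theorem 2.2

We keep the notation of Section 4.

**Lemma 5.2.** *Fix an integer $N\ge1$. For all sufficiently large $j$, every frozen space $Y$ of width $N$ satisfies, in $L^2(\mu_j)$,*

$$\sum_{o\in O}\|P_Y\chi_o\|^2\le N/p .$$

**Proof.** Suppose the bound fails for spaces $Y_j$ along a sequence $j\to\infty$. Write $Y_j=\operatorname{span}\{\sigma(a_{i,j}):i\le N\}$, where the affine functions $a_{i,j}$ have unit coefficient vectors. The matrices $A_j=(\langle P_{Y_j}\chi_o,\chi_{o'}\rangle)_{o,o'}$ satisfy $0\preceq A_j\preceq I$.

Passing to a subsequence, we have $A_j\to A$ and $a_{i,j}\to a_i\ne0$ for each $i$. Then $\operatorname{rank}A\ge\operatorname{tr}A\ge N/p$. We shall show that $\operatorname{rank}A\le N/(2p+2)$.

Let $\Lambda$ consist of all faces and the zero sets of the nonconstant $a_i$. Put

$$I_\lambda=\{i:a_i^{-1}(0)=\lambda\},\qquad R_{\lambda,j}=\operatorname{span}\{a_{i,j}:i\in I_\lambda\}.$$

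For each $z$, let $\lambda(z)$ minimize $|I_\lambda|$ among the $2p+2$ faces belonging to $z$. All faces are distinct and the sets $I_\lambda$ are disjoint. Hence the subspace

$$\mathcal V_j:=\Big\{\sum_zb_zg_z:\ b_z\in R_{\lambda(z),j}\Big\}\subset\mathcal P_\Lambda$$

has dimension at most $N/(2p+2)$.

Fix $v\in\mathbf R^O$. Write $u_j=P_{Y_j}f_v=\sum_ic_{i,j}\sigma(a_{i,j})$, so that $\|u_j\|_{L^2(\mu_j)}\le|v|$. Define

$$G_j:=\sum_ic_{i,j}\,a_{i,j}\mathbf 1_{\{a_i>0\}}\in\mathcal P_\Lambda .$$

Then $a_\lambda(G_j)\in R_{\lambda,j}$. On any fixed compact subset of $U$, the functions $a_{i,j}$ and $a_i$ eventually have the same sign. There $u_j=G_j$, however large the coefficients $c_{i,j}$ are.

Choose a compact set $X\subset U$ that contains a ball in each nonempty intersection of a component of $U$ with $\Omega$ or with the interior of some $Q_o$. By (4.3), for large $j$,

$$\int_{X\cap\Omega}G_j^2\,dx\le|v|^2/j .$$

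The left side is a squared seminorm on the finite-dimensional space $\mathcal P_\Lambda$. Its kernel consists of the functions vanishing on $\Omega\cap U$. By Lemma 4.2, $G_j=\sum_zb_{z,j}g_z+o(1)$ in $\mathcal P_\Lambda$, for some affine $b_{z,j}$. Comparing coefficients gives $b_{z,j}=\pm a_{\lambda(z)}(G_j)+o(1)$. Therefore

$$\operatorname{dist}(G_j,\mathcal V_j)\to0\quad\text{in }\mathcal P_\Lambda. \tag{5.2}$$

Let $\mathsf mG\in\mathbf R^O$ be the vector of mean values of $G$ over the balls $Q_o$. Then $A_jv=\mathsf mu_j$. The sequence $u_j$ is bounded in $L^2(Q_o)$. So is $G_j$, since it is affine on each component of $U$ and eventually equals $u_j$ on $X$. The two functions differ on a subset of $Q_o$ whose volume tends to zero. By Cauchy–Schwarz, $\mathsf mu_j-\mathsf mG_j\to0$.

With (5.2), this gives $\operatorname{dist}(Av,\mathsf m\mathcal V_j)\to0$ for every $v$. The spaces $\mathcal V_j$ do not depend on $v$. Applying this to a basis of the range of $A$ shows that $\operatorname{rank}A\le N/(2p+2)$, a contradiction. ∎

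**Proof of Theorem 2.2.** Take $p=\lfloor n/8\rfloor-1$, and put $r=\dim V$ and $N_0=\lfloor\varepsilon pr\rfloor$. For $n\ge n_\varepsilon$, Lemma 4.1 gives $N_0\ge c_\varepsilon dn^2\log n$. Fix $j$ so that Lemma 5.2 holds for $N_0$, and work in $L^2(\mu_j)$.

Let $v_1,\dots,v_r$ be an orthonormal basis of $V$, and put $K(x,y)=\sum_if_{v_i}(x)f_{v_i}(y)$. The unit ball of $\mathcal H_K$ is $\{f_v:v\in V,\ |v|\le1\}$.

By (4.2),

$$\|f_v-\alpha(g_z-g_{z'})\|=|v-\alpha(z-z')| .$$

The function $\alpha(g_z-g_{z'})$ combines at most $2p+2$ slab indicators, so it lies in the closure of $S_{8(p+1)}\subset S_n$. Lemma 4.1 gives $E_n\le\varepsilon$.

For any frozen space $Y$ of width $N_0$,

$$\sum_{i=1}^r\operatorname{dist}(f_{v_i},Y)^2\ge r-\sum_o\|P_Y\chi_o\|^2\ge(1-\varepsilon)r .$$

This gives both lower bounds in (2.3). Finally, divide $\mu_j$ by its mass, multiply $K$ by the same mass, and dilate the support into the unit ball. These operations preserve the eigenvalues and all three errors. ∎

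### 5.3. Proof of Theorem 2.3

From now on $\rho=\rho_*$, and constants depend only on $d$. Let $\mathbb P$ be the unit sphere of $\mathbf R^{d+1}$ with antipodal points identified. For $y=\pm(w,\theta)\in\mathbb P$, put $\psi_y(x)=|w\cdot x+\theta|$, and let $y_\infty=\pm(0,1)$.

For a finite set $X\subset\mathbb P$ containing $y_\infty$, let $W_X$ be the span of the affine functions and the $\psi_y$, $y\in X$. Since $2\sigma(t)=t+|t|$, each frozen space of width $n$ lies in some $W_X$ with $|X|\le n+1$.

**Lemma 5.3.** *Let $\nu$ be a Borel measure on $\mathbb P$ of mass at most $n$, where $n\ge1$. For each integer $L\ge1$, there are a frozen space $Y$ of width $Cn$, finitely many Borel sets $\Delta_i\subset\mathbb P$ with $\nu(\Delta_i)\le1/2$, and bounded linear maps $B_i$ from $L^2_\rho$ into Hilbert spaces, such that for all $f$,*

$$\sum_{i:\,\Delta_i\cap X=\emptyset}\|B_if\|^2\le C\operatorname{dist}(f,W_X)^2\quad\text{for every finite }X\ni y_\infty, \tag{5.3}$$

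$$\operatorname{dist}(f,Y)^2\le C\sum_i\|B_if\|^2+r_L(f)^2. \tag{5.4}$$

*Here the $r_L$ are seminorms with $r_L(f)\le C\|f\|$, and $r_L(f)\to0$ as $L\to\infty$.*

**Proof.** *Step 1: duality.* Put $s=(d+3)/2$. Substitute $\xi=(x,1)/\sqrt{1+|x|^2}$ and send $h$ to $h(x)/\sqrt{1+|x|^2}$. Up to a constant, this is an isometry of $L^2_\rho$ onto $L^2(\mathbb P)$, and it sends $\psi_y$ to $|y\cdot\xi|$.

On spherical harmonics of even degree $k$, the operator with kernel $|y\cdot\xi|$ has a nonzero eigenvalue of modulus comparable to $(1+k)^{-s}$ [1, Appendix D]. Hence

$$h\mapsto u_h,\qquad u_h(y):=\langle h,\psi_y\rangle,$$

is an isomorphism of $L^2_\rho$ onto the Sobolev space $H^s(\mathbb P)$. Define the functional $\Phi_f$ by $\Phi_f(u_h)=\langle f,h\rangle$.

If $u_h$ vanishes near $y_\infty$, then $\langle h,|w\cdot x+1|\rangle=0$ for all small $w$. The value and the derivatives at $w=0$ show that $h$ is orthogonal to affine functions. Thus

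$$|\Phi_f(u)|\le C\operatorname{dist}(f,W_X)\|u\|_{H^s}\quad\text{if $u$ vanishes near }X. \tag{5.5}$$

Conversely, a finite set $\Xi\subset\mathbb P$ gives a frozen space $Y$ of width $2|\Xi|$ that contains every $\psi_y$, $y\in\Xi$. Then

$$\operatorname{dist}(f,Y)\le C\sup\{|\Phi_f(u)|:\ \|u\|_{H^s}\le1,\ u|_\Xi=0\}. \tag{5.6}$$

Multiplying $u$ by the members of a fixed finite smooth partition of unity preserves its zeros. We may therefore work in one chart at a time and combine the resulting families. In a chart, we restrict $\nu$ to $[0,1)^d$ and use the space $\mathcal U$ of functions in $H^s(\mathbf R^d)$ supported in $[1/4,3/4]^d$.

*Step 2: the frozen points.* Dyadic cubes are half-open, and $\ell(R)$ denotes side length. Let $\mathcal T$ consist of $[0,1)^d$ and its dyadic subcubes $R$ with $\ell(R)\ge2^{-L}$ and $\nu(R)>3^{-d}/2$.

The terminal cubes of this tree are disjoint, so there are at most $Cn$ of them. Moving upward from each in turn, we partition $\mathcal T$ into at most $Cn$ chains $R_0\supset\dots\supset R_t$, each cube a child of the preceding one. Put $k=\lceil s\rceil$. Let $\Xi$ consist of a uniform grid of $(k+1)^d$ points in both end cubes of every chain. Then $|\Xi|\le Cn$.

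We claim that

$$\sum_{R\in\mathcal T}\ell(R)^{-3}\|u\|_{L^\infty(5R)}^2\le C\|u\|_{H^s}^2\quad\text{if }u|_\Xi=0. \tag{5.7}$$

Since $s-d/2=3/2>0$, the characterization of $H^s=B^s_{2,2}$ by local oscillations [22, Section 3.5.1] gives polynomials $P_R$ of degree at most $k$ such that

$$\omega_R:=\ell(R)^{-3/2}\|u-P_R\|_{L^\infty(5R)}\quad\text{satisfies}\quad\sum_R\omega_R^2\le C\|u\|_{H^s}^2 .$$

The sum runs over all dyadic cubes of side at most $1$.

Fix a chain, a point $x_0\in R_t$ and a multi-index $\alpha$ with $|\alpha|\le k$. Put $b_j=\ell(R_j)^{|\alpha|-3/2}\partial^\alpha P_{R_j}(x_0)$. Equivalence of norms on polynomials gives

$$|b_{j+1}-2^{3/2-|\alpha|}b_j|\le C(\omega_{R_j}+\omega_{R_{j+1}}).$$

Since $u$ vanishes on the two grids, it also gives $|b_0|\le C\omega_{R_0}$ and $|b_t|\le C\omega_{R_t}$.

The recursion contracts forward when $|\alpha|\ge2$, and backward when $|\alpha|\le1$. In either case, Young's inequality yields $\sum_jb_j^2\le C\sum_j\omega_{R_j}^2$, with $C$ independent of $t$. Summing over $\alpha$ controls $\sum_j\ell(R_j)^{-3}\|P_{R_j}\|^2_{L^\infty(5R_j)}$. Summing over the chains proves (5.7).

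*Step 3: a Whitney partition.* Call a dyadic cube $Q\subset[0,1)^d$ *active* if $3Q$ contains a cube of $\mathcal T$ of the same side. Starting from $[0,1)^d$, repeatedly split every active cube of side greater than $2^{-L}$ into its children. Let $\mathcal Q$ be the resulting partition.

Every $Q\in\mathcal Q$ has an active parent. Hence $3Q\subset5R$ for some $R\in\mathcal T$ with $\ell(R)=2\ell(Q)$, and each $R$ serves boundedly many $Q$.

Touching cubes of $\mathcal Q$ differ in side by at most a factor $2$. Indeed, suppose $Q'$ touches $Q$ and $\ell(Q')\le\ell(Q)/4$. The triple of the active parent of $Q'$ lies in $3Q$. So $3Q$ contains a smaller cube of $\mathcal T$, and hence its ancestor of side $\ell(Q)$. Then $Q$ would have been split.

Consequently the cubes $Q^*=\frac65Q$ have bounded overlap. There are smooth functions $\eta_Q$, supported in $\frac{11}{10}Q$ and summing to $1$ on $[1/4,3/4]^d$, with $|\partial^\alpha\eta_Q|\le C_\alpha\ell(Q)^{-|\alpha|}$.

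Let $|\cdot|_{H^s}$ be the top-order Sobolev–Slobodeckij seminorm. For $u\in\mathcal U$ vanishing on $\Xi$, scaling, bounded overlap and (5.7) give

$$\sum_Q\|\eta_Qu\|_{H^s}^2\le C\sum_Q\Big(\ell(Q)^{-2s}\|u\|_{L^2(Q^*)}^2+|u|_{H^s(Q^*)}^2\Big)\le C\|u\|_{H^s}^2. \tag{5.8}$$

For arbitrary $u_Q\in H^s$ supported in $Q^*$, we also have

$$\Big\|\sum_Qu_Q\Big\|_{H^s}^2\le C\sum_Q\|u_Q\|_{H^s}^2, \tag{5.9}$$

because only boundedly many terms contribute at each point, or pair of points, in the integrals defining the norm.

*Step 4: conclusion.* Index the families by the inactive cubes $Q\in\mathcal Q$. Put $\Delta_Q=3Q\cap[0,1)^d$, so that $\nu(\Delta_Q)\le1/2$. Let $B_Qf$ be the Riesz representative of $\Phi_f$ on the subspace of functions in $\mathcal U$ supported in the closure of $\frac{11}{10}Q$.

Apply (5.5) and (5.9) to $u=\sum_{\Delta_Q\cap X=\emptyset}B_Qf$. Since $\Phi_f(u)$ equals the left side of (5.3), this proves (5.3).

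Now let $u\in\mathcal U$ vanish on $\Xi$, with $\|u\|_{H^s}\le1$. Write

$$u=\sum_{Q\text{ inactive}}\eta_Qu+u^* .$$

By (5.8), the value of $\Phi_f$ on the sum has modulus at most $C(\sum_Q\|B_Qf\|^2)^{1/2}$.

The active cubes of $\mathcal Q$ have side $2^{-L}$ and number at most $Cn$. By (5.8), (5.9) and the embedding $H^s\subset L^\infty$,

$$\|u^*\|_{H^s}\le C,\qquad\|u^*\|_{L^2}^2\le Cn2^{-Ld}.$$

Let $r_L(f)$ be a constant multiple of the supremum of $|\Phi_f(u^*)|$ over all $u^*\in\mathcal U$ satisfying these two bounds. Any sequence of such functions with $L\to\infty$ tends weakly to zero in $H^s$, so $r_L(f)\to0$. Now (5.6) gives (5.4). ∎

**Proof of (2.5).** Suppose that $G=\{\operatorname{dist}(f_K,S_n)<\varepsilon\}$ has probability $p>\delta$. Using a countable dense subset of $S_n$, choose measurably on $G$ a set $X\ni y_\infty$ with $|X|\le n+1$ and $\operatorname{dist}(f_K,W_X)<\varepsilon$.

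Apply Lemma 5.3 to $\nu(\Delta)=\mathbf E(|X\cap\Delta|\mid G)$. Each event $G_i=G\cap\{X\cap\Delta_i=\emptyset\}$ has probability at least $p/2$. Applying (5.1) to the coordinates of the Gaussian vector $B_if_K$, and then (5.3), we get

$$\frac{p^3}{16}\sum_i\mathbf E\|B_if_K\|^2\le\mathbf E\sum_i\mathbf 1_{G_i}\|B_if_K\|^2\le Cp\,\varepsilon^2 .$$

By (5.4), $\overline F_{Cn}^{\,2}\le C\varepsilon^2/\delta^2+\mathbf E\,r_L(f_K)^2$. The last term tends to zero by dominated convergence. Thus $\overline F_{Cn}\le C\varepsilon/\delta$ whenever $\mathbf P(G)>\delta$, which proves (2.5). ∎

**Proof of (2.4).** Let $\varepsilon>E_n$ and fix $m$. For a positive semidefinite $m\times m$ matrix $\Gamma$ of trace $1$, the Gaussian function $f=T_m\Gamma^{1/2}\gamma$ satisfies $\mathbf E\|f\|_K^2\le1$. Hence $\operatorname{dist}(f,S_n)<2\varepsilon$ with probability at least $3/4$.

Apply (2.5) to the covariance of $f$, with $\delta=1/2$. We obtain a set $X\ni y_\infty$ with $|X|\le Cn$ and $\operatorname{tr}(M_{W_X}\Gamma)\le C_2\varepsilon^2$.

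It follows that some finite convex combination over such sets satisfies

$$\sum_Xt_XM_{W_X}\preceq2C_2\varepsilon^2I .$$

Otherwise we could separate their convex hull from the open convex set $\{M:M\prec2C_2\varepsilon^2I\}$. The separating functional would be a matrix $\Gamma$ as above that violates the preceding bound.

Apply Lemma 5.3 to $\nu(\Delta)=\sum_Xt_X|X\cap\Delta|$. For each $i$, the sets $X$ missing $\Delta_i$ have total weight at least $1/2$. Averaging (5.3) gives, for $|v|\le1$,

$$\tfrac12\sum_i\|B_iT_mv\|^2\le C\sum_Xt_X\operatorname{dist}(T_mv,W_X)^2\le C\varepsilon^2 .$$

The seminorms $r_L$ tend to zero uniformly on this finite-dimensional ball. By (5.4), $F_{Cn}\le C\varepsilon+\sqrt{\beta_{m+1}}$. Letting $m\to\infty$ and $\varepsilon\downarrow E_n$ completes the proof. ∎
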